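# OPTIMAL SAMPLE SIZES FOR COMMON NEIGHBORS VIA DISCREPANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The common neighbor counts of all vertex pairs can be estimated from one sample of vertices, edges or wedges. With independent samples, additive error ε in the normalized counts needs Ω(ε⁻²) elements in the worst case, whichever object is sampled. We ask how small the sample can be if it is chosen. The worst-case answers are Θ(ε^(−4/3)) edges for arbitrary graphs, Θ(ε^(−3/2)) vertices for graphs of bounded average degree, and Θ(ε⁻¹) wedges. More generally, for ε ≤ 1/100 we determine the optimal size for relative error up to an absolute constant, in terms of the accuracy, the threshold and a degree bound. For edges, arbitrary real weights do not help. Given uniform sampling, degree and neighbor queries, and exact real arithmetic, edge and vertex samples of these sizes can be found with any prescribed confidence in time independent of the size of the graph.

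**Keywords:** Common neighbors. Discrepancy. Sample complexity.

## 1 INTRODUCTION

For two vertices $u,v$ of a graph, the number of *common neighbors* (CN) is $c(u,v)=|N(u)\cap N(v)|$. Embeddedness, neighborhood overlap and cosine similarity are all computed from it. Ribeiro (2025) expresses normalized CN as the probability of an event in three ways, according to whether one draws a vertex, an edge or a wedge. A single sample then estimates all the counts. For maximum degree $\Delta$ and constant confidence, that work shows that $O(\epsilon^{-2}\lg\Delta)$ independent vertices or edges, or $O(\epsilon^{-2})$ wedges, give additive error $\epsilon$.

Independent sampling cannot improve the exponent 2, even on a triangle. The estimators, however, make sense for any sample. Each sampled vertex or edge costs a scan of its neighborhoods, so it is natural to ask: *how many vertices, edges or wedges do these estimators need if the sample may be chosen?*

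### 1.1 OUR RESULTS

We answer the question for relative $(\eta,\epsilon)$-approximations. These estimate each normalized count $p$ within $\epsilon\max\{p,\eta\}$, so additive error is the case $\eta=1$. Put

$$m^*(k)=\frac{\ln(1+\epsilon\sqrt k)}{\epsilon^2\eta}.$$

**Theorem 1.** *Let $0<\epsilon\le 1/100$, $0<\eta\le1$, $2\le\Delta\le\infty$ and $d\ge1$. In each row below, the worst-case size of a smallest relative $(\eta,\epsilon)$-approximation is $\Theta(m^*(k))$, with absolute constants.*

| Sample | Graphs | $k$ | Size when $\eta=1$ |
|---|---|---|---|
| edges | maximum degree $\le\Delta$ | $\min\{\Delta,(\epsilon\eta)^{-2/3}\}$ | $\min\{\sqrt\Delta/\epsilon,\ \epsilon^{-4/3}\}$ |
| vertices | average degree $\le d$ | $d/(\epsilon\eta)$ | $\sqrt d\,\epsilon^{-3/2}$, if $d\le1/\epsilon$ |
| wedges | at least one wedge | $1$ | $\epsilon^{-1}$ |

*The lower bound for edges holds even if the sampled edges carry arbitrary real weights.*

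The first row is the main result, and the last is elementary. In particular, every graph has a sample of $O(\epsilon^{-4/3})$ edges with additive error $\epsilon$.

For relative error and unrestricted degrees, the answer for edges changes form at $\eta=\epsilon^2$. Above this value it is $\Theta((\epsilon\eta)^{-4/3})$. Below it, it is $\Theta(\epsilon^{-2}\eta^{-1}\ln(2\epsilon^2/\eta))$.

We also remove the factor $\lg\Delta$ from the bound for independent edge samples (Proposition 1). It follows that, for unrestricted degrees and constant confidence, independent edge sampling is worst-case optimal when $\eta\le\epsilon^3$.

The edge and vertex samples are found by repeatedly halving a larger random sample. With confidence $1-\delta$, this takes time polynomial in $1/\epsilon$, $1/\eta$ and $\ln(1/\delta)$, and in $d$ for vertices (Theorems 3 and 4). We charge unit cost for a uniform draw, a degree or neighbor query, and an operation on real numbers, including exponentials, logarithms and square roots.

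Two difficulties arise. First, every edge lies in two stars, and all stars must be balanced at once without a loss depending on their number. Theorem 2 does this. Second, a sampled edge at a vertex of high degree lies in an unbounded number of events. Lemma 1 shows that few such edges survive in any star.

### 1.2 RELATED WORK

Ribeiro (2025) introduces the three range spaces studied here. For vertices and edges, that work bounds the VC dimension through the *shatter potential*, the largest number of ranges containing one element. For edges this number is at most $2\Delta-2$.

Guo, Fang and Lu (2026) prove that a set system in which each element lies in at most $t$ sets has discrepancy $O(\sqrt t)$. With standard halving, this gives edge samples of size $O(\sqrt\Delta/\epsilon)$. The best additive bound we know to follow directly from earlier work is therefore $O(\min\{\sqrt\Delta/\epsilon,\ \epsilon^{-2}\lg\Delta\})$. Theorem 1 shows that it is tight for $\Delta\le\epsilon^{-2/3}$, and that the true answer stops growing there.

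The closest earlier question is due to Grobler et al. (2021). They obtain $\epsilon$-approximations of size $O(1/\epsilon)$ for definable set systems in graph classes of bounded expansion, such as the edges on short $u$–$v$ paths in a planar graph. Their constant depends on the class. Theorem 1 shows that this rate fails for general graphs.

Halving by low-discrepancy colorings is classical (Matoušek et al., 1993). Har-Peled and Sharir (2011) and Ezra (2013) apply it to relative approximations. Theorem 2 is a simultaneous, size-sensitive form of the theorem of Spencer (1985). Its proof uses the linear constraints of Beck and Fiala (1981), the exponential potential of Levy et al. (2017), and a quadratic correction as in Bansal et al. (2022).

Proposition 1 follows the idea of controlling uniform convergence by a sum of powers of the probabilities (Dudley, 1999; Cohen and Kontorovich, 2023). Our lower bounds use the almost Euclidean subspaces of Kashin (1977) and their tensor products (Indyk and Szarek, 2010).

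## 2 PRELIMINARIES

This section fixes notation and proves the two general tools we need.

### 2.1 GRAPH THEORY AND RANGE SPACES

Let $G=(V,E)$ be a finite simple graph with at least one edge. Let $W$ be its set of *wedges*, that is, paths of length two. Each pair of distinct vertices $u,v$ defines one range in each of the ground sets $V$, $E$ and $W$:

$$R_{\rm vertex}(u,v)=N(u)\cap N(v),\qquad R_{\rm edge}(u,v)=\{ut,\ vt : t\in N(u)\cap N(v)\},$$

and $R_{\rm wedge}(u,v)$, the set of wedges with endpoints $u$ and $v$.

For a subset $R$ of the ground set $X$, write $p_R=|R|/|X|$. The three ranges have probabilities $c(u,v)/|V|$, $2c(u,v)/|E|$ and $c(u,v)/|W|$. For a function $f$ on $X$, write $f(R)=\sum_{e\in R}f(e)$. Families of sets may have repeated members, $[q]=\{1,\dots,q\}$, and $\lg=\log_2$.

### 2.2 SAMPLE COMPLEXITY

A *sample* $S$ is a nonempty multiset of elements of $X$. All counts involving $S$ include multiplicities.

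**Definition 1.** *A sample $S$ is a* relative $(\eta,\epsilon)$-approximation *if every range $R$ satisfies*

$$\left|\frac{|S\cap R|}{|S|}-p_R\right|\le\epsilon\max\{p_R,\eta\}.$$

*A* weighted *approximation is a function $w:X\to\mathbb R$ satisfying the same inequalities with $w(R)$ as the estimate. Its size is the size of its support.*

**Proposition 1.** *Let $\epsilon,\eta,\delta\in(0,1]$, and suppose $\sum_R p_R^2\le A$ with $A\ge1$. Then*

$$m\ge\frac{2}{\epsilon^2\eta}\lg\frac{8A}{\eta^2\delta}$$

*independent uniform elements form a relative $(\eta,\epsilon)$-approximation with probability at least $1-\delta$. One may take $A=8$ for edge ranges. One may take $A=d^2$ for vertex ranges when the average degree is at most $d$ and $d\geq 1$.*

*Proof.* By Bennett's inequality (Bennett, 1962), the frequency of an event of probability $p>0$ deviates from $p$ by $t$ or more with probability at most $2\exp(-\frac{mt}{2}\ln(1+t/p))$.

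Put $\rho=\max\{p,\eta\}$, $t=\epsilon\rho$ and $\beta=m\epsilon^2\eta/2\ge3$. By concavity, $\ln(1+\epsilon\rho/p)\ge\epsilon\ln(1+\rho/p)$. So the probability is at most

$$2(1+\rho/p)^{-\beta}\le 8\cdot2^{-\beta}(p/\eta)^2.$$

The sum over all ranges is at most $\delta$. The values of $A$ follow by summing $c(u,v)^2\le\deg(u)\deg(v)$ over unordered pairs, which gives at most $2|E|^2$. □

### 2.3 DISCREPANCY

A *coloring* is a map $\chi$ from the ground set to $\{-1,1\}$. The *discrepancy* of a range space is $\min_\chi\max_R|\chi(R)|$. Define

$$\psi_h(r)=\sqrt{r\ln(1+h/r)},\qquad \psi_h(0)=0.$$

This function increases in $r$ and in $h$, and it is at most $\sqrt h$. The ratio $\psi_h(r)/r$ decreases in $r$. For $c\ge1$ we have $\psi_{ch}\le\sqrt c\,\psi_h$.

**Definition 2.** *A family of sets is* $h$-thin *if, for every real $0<n\le h$, at most $h^3/n^2$ of its members have more than $n$ elements.*

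We use two sources of thin families.

* **(T1)** A family whose sizes sum to at most $h^2$ is $h$-thin. Indeed, at most $h^2/n\le h^3/n^2$ members have more than $n$ elements.
* **(T2)** If the sizes in a family sum to at most $h^{3/2}$, its pairwise intersections form an $h$-thin family. Indeed, at most $h^{3/2}/n$ of the original sets have more than $n$ elements.

**Theorem 2.** *Let $Y$ be a finite set and $h\ge1$. Suppose we are given*

* *subsets of $Y$, called blocks, with each element in at most two blocks;*
* *for each block $B$, an $h$-thin family $\mathcal F_B$ of subsets of $B$;*
* *a family $\mathcal P$ of subsets of $Y$, with each element in at most three members.*

*Then one can find, in polynomial time, a coloring $\chi$ of $Y$ with $|\chi(P)|\le24$ for all $P\in\mathcal P$ and $|\chi(F)|=O(\psi_h(|F|))$ for all $B$ and all $F\in\mathcal F_B$.*

*Proof.* We move a point $x\in[-1,1]^Y$ from $0$ to a vertex of the cube. An element $e$ is *alive* while $|x_e|<1$, and only alive coordinates move. Let $a$ be the number of alive elements, and $a_B$ the number in $B$.

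Each step has the form $x\leftarrow x+\tau y$, where $\|y\|_2=1$ and $\langle x,y\rangle\ge0$. The length $\tau$ is the largest value at most $|Y|^{-1/2}$ that keeps $x$ in the cube. No step decreases $\|x\|_2^2$, and each step either fixes a coordinate or increases $\|x\|_2^2$ by at least $1/|Y|$. So there are at most $|Y|^2+|Y|$ steps. It remains to choose $y$.

*Levels.* Put $H=8h$. The *levels* are the numbers $n=H/2,H/4,\dots$. A set $F\in\mathcal F_B$ is *large* while $\min\{|F|,a_B\}>H$. It is *at level $n$* while $n<\min\{|F|,a_B\}\le2n$.

Let $D_{F,n}$ and $Q_{F,n}$ be the total changes so far of $x(F)$ and of $\sum_{e\in F}x_e^2$, over the steps that begin with $F$ at level $n$. These steps are consecutive, and at most $2n$ elements of $F$ move during them. Hence

$$|D_{F,n}|\le4n,\qquad Q_{F,n}\le2n.\tag{2.1}$$

Let $\lambda_n=\sqrt{\ln(H/n)/n}$, and call level $n$ *tracked* if $\lambda_n\le1/256$. Every tracked level satisfies $n\ge256^2\ln2$. A set currently at a tracked level $n$ is *tight* if $|D_{F,n}|\ge260\,n\lambda_n$.

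*Potential.* Each block has its own potential

$$\Phi_B=\sum_{n\text{ tracked}}\ \sum_{\substack{F\in\mathcal F_B\\|F|>n}}\ \sum_{\pm}\ \Big(\frac nH\Big)^3\exp\big(\pm\lambda_nD_{F,n}-128\lambda_n^2Q_{F,n}\big).$$

By thinness, at most $16h^3/n^2$ members have more than $n$ elements, for every $n\le4h$. So initially $\Phi_B\le\sum_n n/16\le H/16$. We will keep $\Phi_B$ from increasing.

By (2.1), a set that is tight at level $n$ contributes a term of at least

$$(n/H)^3\exp\big((260-256)\ln(H/n)\big)=H/n>H/a_B.$$

Thus $B$ has at most $a_B/16$ tight sets. If $B$ has large sets, then $a_B>8h$, and thinness bounds their number by $h\le a_B/8$. We require $y(F)=0$ for all large sets and all tight sets.

*One step.* Suppose some member of $\mathcal F_B$ is at a tracked level, since otherwise $\Phi_B$ does not change. Consider a term of current value $\phi$ belonging to such a set $F$ and its current level $n$. The step multiplies this term by $\exp(\alpha-\beta)$, where

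$$\alpha=\tau\langle g,y\rangle,\qquad\beta=128\lambda_n^2\tau^2\sum_{e\in F}y_e^2.$$

Here $g_e=\pm\lambda_n-256\lambda_n^2x_e$ on $F$, and $g_e=0$ elsewhere. We have $|g_e|\le2\lambda_n$, $|\alpha|\le1/2$ and $0\le\beta\le1/4$. Therefore

$$\exp(\alpha-\beta)\le1+(\alpha-\beta)+(\alpha-\beta)^2\le1+\alpha+2\alpha^2-\beta/2.$$

Summing over the changing terms, define $\Gamma=\sum\phi\,gg^{\mathsf T}$ and $\Lambda=\sum\phi\,\lambda_n^2\,\mathrm{diag}(\mathbf 1_F)$, both restricted to the alive elements of $B$. The change in $\Phi_B$ is at most

$$\tau\Big\langle\sum\phi\,g,\ y\Big\rangle+2\tau^2\,y^{\mathsf T}(\Gamma-32\Lambda)y.$$

One linear equation on $y$ removes the first summand. For the second, note that $\Gamma_{ee}\le4\Lambda_{ee}$, and discard the coordinates with $\Lambda_{ee}=0$, where both matrices vanish. Then $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$ is positive semidefinite with trace at most $4a_B$. It has at most $a_B/8$ eigenvalues above 32. So at most $a_B/8$ linear equations, which can be found by completing squares, make the second summand nonpositive.

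*Counting equations.* Such a block imposes at most $a_B/16+a_B/8+a_B/8+1\le a_B/3$ equations, because $a_B$ exceeds a tracked level. Any other block imposes at most $a_B/8$. We also require $y(P)=0$ for each $P\in\mathcal P$ with more than 12 alive elements, and there are at most $a/4$ of these.

Since $\sum_Ba_B\le2a$, the total is at most $2a/3+a/4<a$. A unit solution $y$ therefore exists, and we choose its sign so that $\langle x,y\rangle\ge0$.

*The final coloring.* Each $P\in\mathcal P$ has sum zero until at most 12 of its elements are alive. So $|\chi(P)|\le24$.

A nonempty set $F\in\mathcal F_B$ gains nothing while it is large. At a tracked level, $|D_{F,n}|\le260n\lambda_n+1$, because a step changes $x(F)$ by at most 1. At an untracked level, $|D_{F,n}|\le4n<1024\,n\lambda_n$. If $n_1$ is the largest level below $|F|$, then

$$|\chi(F)|=O\Big(\sum_{j\ge0}\sqrt{2^{-j}n_1\ln(2^jH/n_1)}\Big)=O\Big(\sqrt{n_1\ln(H/n_1)}\Big)=O(\psi_h(|F|)).\qquad□$$

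## 3 CHOOSING THE SAMPLE

This section proves the upper bounds of Theorem 1. Sections 3.1 and 3.2 treat edges and vertices together, and Section 3.3 treats wedges.

### 3.1 BLOCKS AND LOADS

We divide the ground set into blocks and give each element a *load* in each block containing it.

| | Edges | Vertices |
|---|---|---|
| ground set $X$ | $E$ | $V$ |
| blocks | the stars $B_u=\{ut:t\in N(u)\}$ | the single block $V$ |
| load | $\deg(t)$ for $ut$ in $B_u$ | $\deg(t)$ for $t$ |
| $\gamma$ | $1$ | $d$ |
| $h(r)$ | $\min\{\Delta,\sqrt r\}$ | $(dr)^{2/3}$ |

In both cases the loads in a block sum to at most $2|E|\le2\gamma|X|$.

Let $k$ be as in Theorem 1, write $m^*=m^*(k)$, and let $K$ be a large absolute constant. Set

$$s=\lceil Km^*\rceil,\qquad I=\big\lceil\lg\big(s\gamma\ln^2(3/\delta)\big)\big\rceil,\qquad s_i=2^{I-i}s\quad(i\ge0).$$

Since $k\ge1$, we have $s\ge K/(2\epsilon\eta)$.

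Let $T_i(B)$ be the set of elements of $B$ with load greater than $\gamma s_i$. By Markov's inequality, $p_{T_i(B)}\le2/s_i$. The *load classes* of $B$ are $U_0(B)=T_0(B)$ and $U_j(B)=T_j(B)\setminus T_{j-1}(B)$ for $j\ge1$.

For $Y\subseteq X$, the *round-$i$ instance* of Theorem 2 has blocks $Y\cap B$ and the following families.

* For edges, the family at $u$ consists of the sets $\{ut\in Y\setminus T_i(B_u):t\in N(v)\}$, for $v\ne u$.
* For vertices, the family consists of the sets $(Y\setminus T_i(V))\cap N(u)\cap N(v)$, for $u\neq v$.
* $\mathcal P$ consists of $Y$, the sets $Y\cap T_i(B)$, and the sets $Y\cap U_j(B)$ with $j>i$.

Empty sets are omitted. Each element lies in at most three members of $\mathcal P$. The thinness parameter is the least of $1,2,4,\dots$ that works for all the families.

### 3.2 ALGORITHM

**Algorithm 1: ChooseSample**$(G,\epsilon,\eta,\delta)$

> **input:** graph $G$, degree bound $\Delta$ or $d$, accuracy $\epsilon$, threshold $\eta$, confidence $1-\delta$
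> **output:** a sample of $X$
>
> 1. Let $S_0$ consist of $s_0$ independent uniform elements of $X$.
> 2. For $i=0,\dots,I-1$:
>    * Let $Y_i$ be the set of elements of odd multiplicity in $S_i$.
>    * Let $\chi_i$ be the coloring given by Theorem 2 for the round-$i$ instance on $Y_i$.
>    * Form $S_{i+1}$ by halving all multiplicities, rounding up where $\chi_i=1$ and down where $\chi_i=-1$.
> 3. Return $S_I$.

For every $R\subseteq X$,

$$|S_{i+1}\cap R|=\tfrac12\big(|S_i\cap R|+\chi_i(Y_i\cap R)\big).\tag{3.1}$$

Put $b=2\lg(32s_0^2/\delta)$ and $b_i=1+(i+1)b2^{-i}$. The implied constants in Lemmas 1 and 2, and in the error estimates that follow them, do not depend on $K$.

**Lemma 1.** *With probability at least $1-\delta/2$, for every $i\le I$ and every block $B$:*

*(i) $|S_i\cap T_i(B)|=O(b_i)$;*

*(ii) the elements of $S_i$ in $B\setminus T_i(B)$ have total load $O(b_i\gamma s_i)$.*

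*Proof.* The probabilities of all load classes of all blocks sum to at most 2. Apply Proposition 1 to these classes with $A=2$, accuracy 1 and threshold $b/s_0$. With probability at least $1-\delta/2$, every class $U$ satisfies $|S_0\cap U|\le2s_0p_U+b$. (If $b\ge s_0$ this is trivial.) Assume this event, and fix a block.

The class $U_j$ is balanced within 24 in every round before round $j$. So (3.1) gives

$$|S_i\cap U_j|\le2s_ip_{U_j}+b2^{-i}+24\qquad(j\ge i).\tag{3.2}$$

Let $\theta_i=|S_i\cap T_i|$. Then $\theta_0\le4+b$. Since $T_{i+1}=T_i\cup U_{i+1}$ and $p_{U_{i+1}}\le 2/s_{i+1}$,

$$\theta_{i+1}\le(\theta_i/2+12)+(4+b2^{-i-1}+24).$$

By induction, $\theta_i\le80+(i+1)b2^{-i}$. This proves (i).

For (ii), loads in $U_j$ are at most $2\gamma s_j$ when $j\ge1$. Also $\sum_js_jp_{U_j}\le2$ and $\sum_{j>i}s_j=s_i$. By (3.2), the total load is at most

$$\sum_{j>i}2\gamma s_j\big(2s_ip_{U_j}+b2^{-i}+24\big)\le\gamma s_i\,(56+2b2^{-i}).\qquad□$$

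**Lemma 2.** *On the event of Lemma 1, every range $R$ and every $i<I$ satisfy*

$$|\chi_i(Y_i\cap R)|=O\big(b_i\,\psi_{h(s_i)}(|S_i\cap R|)\big).$$

*Proof.* An edge $ut$ lies in fewer than $\deg(t)$ sets of the family at $u$. So the sizes in that family sum to $O(b_is_i)$, by Lemma 1(ii). They also sum to at most $\Delta^2$, because $Y_i$ has no repetitions.

For vertices, the sizes of the sets $(Y_i\setminus T_i(V))\cap N(u)$ sum to $O(b_ids_i)$. By (T1) and (T2), the thinness parameter is $O(b_ih(s_i))$ in both cases.

By Lemma 1(i), $Y_i\cap R$ is a disjoint union of at most two members of the families and $O(b_i)$ further elements. Theorem 2 bounds the former. The latter are absorbed because $\psi_h(r)\ge\sqrt{\ln2}$ for $h,r\ge1$. If $S_i\cap R$ is empty, both sides are zero. □

**Theorem 3.** *Let $\epsilon,\eta,\delta\in(0,1]$, and let $G$ satisfy the degree bound given to Algorithm 1. The output has $O(m^*)$ elements. With probability at least $1-\delta$ it is a relative $(\eta,\epsilon)$-approximation.*

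*Proof.* Since $Y_i\in\mathcal P$ in every round, (3.1) gives $\big||S_I|-s\big|\le24$.

We have $s_0\ge K^2\gamma\ln^2(3/\delta)/(4\epsilon^2\eta^2)$. For large $K$, Proposition 1 shows that $S_0$ is a relative $(\eta,\epsilon/3)$-approximation with probability at least $1-\delta/2$. Assume this event and that of Lemma 1.

Put $\zeta=\epsilon\sqrt k$. Since $m^*\le\sqrt k/(\epsilon\eta)$, the definition of $k$ gives $h(m^*)\le k$ for both edges and vertices. The ratio $h(r)/r$ is decreasing, so for $i\le I$,

$$\frac{h(s_i)}{\eta s_i}\le\frac{k}{\eta m^*}=\frac{\zeta^2}{\ln(1+\zeta)}\le\zeta(1+\zeta).$$

Hence $\ln(1+h(s_i)/(\eta s_i))\le2\ln(1+\zeta)=2\epsilon^2\eta m^*$, and

$$\frac{\psi_{h(s_i)}(\eta s_i)}{\eta s_i}\le\epsilon\sqrt{2m^*/s_i}\le\epsilon\sqrt{2/K}\;2^{-(I-i)/2}.\tag{3.3}$$

Fix a range $R$. Put $\rho=\max\{p_R,\eta\}$ and $\pi_i=|S_i\cap R|/s_i$. Suppose $\pi_i\le2\rho$. By (3.1), Lemma 2, the monotonicity of $\psi_h(r)/r$ and (3.3),

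$$|\pi_{i+1}-\pi_i|=O\Big(\frac{b_i\,\psi_{h(s_i)}(2\rho s_i)}{s_i}\Big)=O\Big(\frac{\epsilon\rho}{\sqrt K}\,b_i2^{-(I-i)/2}\Big).$$

Since $s_0\le4^I$ and $\ln(3/\delta)\le2^{I/2}$, we have $b=O(2^{I/2})$. Therefore

$$\sum_{i<I}b_i2^{-(I-i)/2}\le O(1)+b2^{-I/2}\sum_{i\ge0}(i+1)2^{-i/2}=O(1).$$

For large $K$, the bounds on the increments thus sum to at most $\epsilon\rho/3$. By induction, $|\pi_i-p_R|\le2\epsilon\rho/3$ for all $i\le I$, which also maintains $\pi_i\le2\rho$.

Finally, dividing by $|S_I|$ instead of $s$ changes the estimate by at most $48\rho/(s-24)\le\epsilon\rho/3$. □

**Theorem 4.** *In the model of Section 1.1, Algorithm 1 runs in time polynomial in $\gamma$, $1/\epsilon$, $1/\eta$ and $\ln(1/\delta)$.*

*Proof.* The number $s_0$ is polynomial in these quantities. At most $2s_0$ blocks meet the sample, and degree queries give the loads. To list the nonempty sets of a round, we read $N(t)$ only for sampled elements whose load $\deg(t)$ is at most $\gamma s_0$. So every instance has polynomial size, and Theorem 2 applies. □

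The estimator of Ribeiro (2025) takes $O(\Delta)$ time per sampled edge to list its nonzero estimates. At constant confidence, additive estimation from edges therefore takes total time $O(\Delta\epsilon^{-4/3})+\epsilon^{-O(1)}$ in this model.

### 3.3 WEDGE SAMPLING

The wedge ranges are disjoint. Lay out the wedges as consecutive half-open intervals of length $1/|W|$ in $[0,1)$, keeping each range contiguous. With $s=\lceil1/(\epsilon\eta)\rceil$, select the wedges at the points $0,1/s,\dots,(s-1)/s$. Every estimate has error at most $1/s\le\epsilon\eta$, and $s=O(m^*(1))$.

## 4 LOWER BOUNDS

This section completes the proof of Theorem 1. Throughout, $\epsilon\le1/100$ and $\zeta=\epsilon\sqrt k$.

First suppose $k<40000$, which includes the wedge case. Then $m^*=O(1/(\epsilon\eta))$. Take $g=\lfloor1/(5\epsilon\eta)\rfloor$ disjoint paths of length two and $g$ isolated vertices. This graph has maximum degree 2 and average degree 1.

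Each of the three range spaces has $g$ disjoint ranges of probability at least $1/(4g)>\epsilon\eta$. None of them may be estimated by zero, so even a weighted approximation has size at least $g$. From now on, $k\ge40000$.

### 4.1 HARD SET SYSTEMS

The first lemma is a standard form of Kashin's theorem. We include a proof to fix the constants.

**Lemma 3.** *For every integer $q\ge1$ there are $a_1,\dots,a_{100q}\in\{-1,1\}^q$ such that $\operatorname{avg}_j|\langle a_j,z\rangle|\ge\|z\|_2/2$ for all $z\in\mathbb R^q$.*

*Proof.* Choose the vectors independently and uniformly. Khintchine's inequality gives $\mathbb E|\langle a_j,z\rangle|\ge1/\sqrt2$ for unit $z$ (Szarek, 1976). Let $\xi_j$ be independent uniform signs. By symmetrization and contraction (Ledoux and Talagrand, 1991),

$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle a_1,z\rangle|-\operatorname{avg}_j|\langle a_j,z\rangle|\Big)\le2\,\mathbb E\big\|\operatorname{avg}_j\xi_ja_j\big\|_2\le\frac15.$$

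Since $1/\sqrt2-1/5>1/2$, some choice works. □

Call a real function $f$ on a finite set *spread* if $|f|\ge1$ on at least half of the points.

**Lemma 4.** *Let $q,L\ge1$ be integers.*

*(i) There is a list of $J=100q2^L$ subsets of a set $Z$ of $qL$ points such that every spread $f$ has $|f(F)|\ge L\sqrt q/8$ for some listed $F$.*

*(ii) There is a list of $J\le200q2^L$ subsets of a set $Z$ of $q^2L$ points such that every spread $f$ has $|f(F\cap F')|\ge Lq/32$ for some two entries $F,F'$. Moreover, some four intersections of two entries partition $Z$.*

*In both lists, each point lies in exactly $J/2$ sets.*

*Proof.* (i) Let $Z=[q]\times[L]$. For $j\in[100q]$ and $\sigma\in\{-1,1\}^L$, list the set $F_{j,\sigma}=\{(i,l):\sigma_la_j(i)=1\}$.

Let $f_l=f(\cdot,l)$, and let $n_l$ count its entries of absolute value at least 1. Then

$$\sum_l\|f_l\|_2\ge\sum_l\sqrt{n_l}\ge\sum_ln_l/\sqrt q\ge L\sqrt q/2.$$

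By Lemma 3, some $j$ has $\sum_l|\langle a_j,f_l\rangle|\ge L\sqrt q/4$. For a suitable $\sigma$, this sum equals $f(F_{j,\sigma})-f(F_{j,-\sigma})$. One of the two terms has the required size.

(ii) Let $Z=[q]\times[q]\times[L]$. List the sets

$$F_{j,\sigma}=\{(i,i',l):\sigma_la_j(i)=1\},\qquad F'_{j,\pm}=\{(i,i',l):a_j(i')=\pm1\}.$$

View $f_l$ as a $q\times q$ matrix. As before, the Frobenius norms satisfy $\sum_l\|f_l\|_{\rm F}\ge Lq/2$. Using Lemma 3, then convexity of the norm, then Lemma 3 on each row,

$$\operatorname{avg}_{j,j'}|a_j^{\mathsf T}f_la_{j'}|\ge\tfrac12\operatorname{avg}_{j'}\|f_la_{j'}\|_2\ge\tfrac12\Big(\sum_i\big(\operatorname{avg}_{j'}|(f_la_{j'})_i|\big)^2\Big)^{1/2}\ge\tfrac14\|f_l\|_{\rm F}.$$

So $\sum_l\sigma_la_j^{\mathsf T}f_la_{j'}\ge Lq/8$ for some $j,j',\sigma$. This is a signed sum of the values of $f$ on the four sets $F_{j,\pm\sigma}\cap F'_{j',\pm}$, which partition $Z$.

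Both lists consist of complementary pairs, which gives the last claim. □

### 4.2 EDGE SAMPLING

An edge range meets two stars, and their errors could cancel. We prevent this by using three vertices with the same neighborhood.

**Theorem 5.** *With $k=\min\{\Delta,(\epsilon\eta)^{-2/3}\}$, some graph of maximum degree at most $\Delta$ requires size $\Omega(m^*(k))$ in every weighted relative $(\eta,\epsilon)$-approximation of its edge ranges.*

*Proof.* Set

$$q=\big\lfloor\min\{k/1000,\ (50\epsilon)^{-2}\}\big\rfloor,\qquad L=\big\lfloor\lg(k/(500q))\big\rfloor.$$

Both are at least 1, and $q2^L\le k/500$.

*The graph.* Take the list of Lemma 4(i). Build a bipartite graph with $Z$ on one side. On the other side put $J$ *hubs*, each adjacent to all of $Z$. For each listed $F$, also put three *twins* with neighborhood $F$.

The maximum degree is $5J/2=250q2^L\le\Delta$, and two fifths of the edges meet hubs. Since $k^{3/2}\le1/(\epsilon\eta)$, the number of edges is

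$$250q^2L2^L\le250L\sqrt q\,(q2^L)^{3/2}\le M_0,\qquad\text{where } M_0=\frac{L\sqrt q}{25\epsilon\eta}.$$

Let $G$ consist of as many disjoint copies as possible subject to $|E|\le M_0$. Then $|E|\ge M_0/2$.

*The errors.* Let $w$ be a weighted approximation, and put $f=|E|w-1$. If $u$ and $v$ are hubs or twins in one copy, their range has at most $2qL$ edges. Hence

$$|f(R_{\rm edge}(u,v))|\le D,\qquad\text{where } D=\epsilon\max\{2qL,\eta|E|\}\le L\sqrt q/25.$$

Let $v_1,v_2,v_3$ be the twins of $F$. The range of two twins is the union of their stars, so

$$2f(B_{v_1})=f(R_{\rm edge}(v_1,v_2))+f(R_{\rm edge}(v_1,v_3))-f(R_{\rm edge}(v_2,v_3)).$$

Thus $|f(B_{v_1})|\le3D/2$. For a hub $u$, the range $R_{\rm edge}(u,v_1)$ is the disjoint union of $B_{v_1}$ and $\{ut:t\in F\}$. Therefore

$$\Big|\sum_{t\in F}f(ut)\Big|\le\frac{5D}2.\tag{4.1}$$

This holds for every listed $F$, and $5D/2<L\sqrt q/8$. So the function $t\mapsto f(ut)$ is not spread. Since $f=-1$ outside the support of $w$, the support contains more than half of the edges at every hub. Its size is at least

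$$|E|/5\ge L\sqrt q/(250\epsilon\eta).$$

Finally, $\epsilon\sqrt q=\Omega(\min\{\zeta,1\})$ and $L\ge\max\{1,\lfloor\lg(5\zeta^2)\rfloor\}$. Hence $\epsilon L\sqrt q=\Omega(\ln(1+\zeta))$, as required. □

### 4.3 VERTEX SAMPLING

**Theorem 6.** *With $k=d/(\epsilon\eta)$, some graph of average degree at most $d$ requires $\Omega(m^*(k))$ elements in every unweighted relative $(\eta,\epsilon)$-approximation of its vertex ranges.*

*Proof.* Set

$$q=\Big\lfloor\min\Big\{\frac{\sqrt k}{200},\frac1{100\epsilon}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\lg\frac{k}{20000q^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{Lq}{50\epsilon\eta}\Big\rfloor.$$

Then $q,L\ge1$, $n\ge2q^2L$ and $n\ge Lq/(100\epsilon\eta)$.

*The graph.* Take the list of Lemma 4(ii), and form $n$ groups of $J$ vertices each. One group has a vertex for each listed set. Each point of $Z$ receives a group of its own, and the remaining groups are isolated. Join the vertex of $F$ to all vertices in the groups of the points of $F$. The average degree is

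$$Jq^2L/n\le20000\,q^22^L\epsilon\eta\le d.$$

*The errors.* Let $S$ be an approximation. For $z\in Z$, let $S_z$ be its part in the group of $z$, and put $f(z)=n|S_z|/|S|-1$. The range of the vertices of $F$ and $F'$ has probability $|F\cap F'|/n$. Hence

$$|f(F\cap F')|\le\epsilon\max\{q^2L,\eta n\}\le Lq/50.$$

So $f$ is not spread, and $S_z$ is nonempty for more than half of the points. Four of these intersections partition $Z$, so $f(Z)\le q^2L$. It follows that

$$\frac n{|S|}\cdot\frac{q^2L}2\le f(Z)+q^2L\le2q^2L,$$

and therefore $|S|\ge n/4$.

Finally, $\epsilon q=\Omega(\min\{\zeta,1\})$ and $L\ge\max\{1,\lfloor\lg(\zeta^2/2)\rfloor\}$. Thus $n=\Omega(m^*(k))$. □

This completes the proof of Theorem 1. The same arguments determine the discrepancy of the two range spaces.

**Corollary 1.** *Over graphs with at most $M\geq 2$ edges, the largest discrepancy is $\Theta(M^{1/4})$ for the edge ranges and $\Theta(M^{1/3})$ for the vertex ranges.*

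*Proof.* For the upper bounds, apply Theorem 2 to the whole ground set, with no elements of high load removed. By (T1) and (T2), we may take $h=(2M)^{1/2}$ for edges and $h=(2M)^{2/3}$ for vertices.

For the lower bounds, take $L=1$ and any $q$, and note that every coloring is spread. One copy of the graph of Section 4.2 has $500q^2$ edges. The derivation of (4.1), with $f=\chi$, shows that its discrepancy is at least $\sqrt q/20$. The incidence graph of Lemma 4(ii) has at most $200q^3$ edges and vertex discrepancy at least $q/32$. For bounded $M$, a triangle or a path of length two gives vertex discrepancy 1, and a star with three edges gives edge discrepancy 2. (For edges we thus need $M\ge3$, since graphs with two edges have edge discrepancy zero.) □

## 5 CONCLUSION

Independent samples of vertices, edges and wedges all have the exponent 2 in their dependence on $1/\epsilon$. Chosen samples separate the three strategies. The exponent is $3/2$ for vertices at bounded average degree, $4/3$ for edges in arbitrary graphs, and $1$ for wedges. For edges, the maximum degree affects the worst-case size only up to $(\epsilon\eta)^{-2/3}$, and weights do not reduce it.

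Our results are worst-case and theoretical. We have not optimized the constants or the polynomial in Theorem 4, and we report no experiments. Two questions remain: the optimal size of weighted vertex samples, and whether an optimal sample can be selected in time nearly linear in the size of an independent one.
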